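\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Trace Norm Regularization Is Minimax Optimal for\\ Multi-Task Regression with Few Samples per Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study trace norm regularized least squares for $T$ regression tasks in $d$ dimensions whose coefficient vectors share an $r$-dimensional subspace, when each task has only $m\le d/2$ observations. In this regime the known error bounds for the estimator fall polynomially short of the minimax rate, and it has been open whether this loss is a price of convex relaxation. We show that there is no loss once $m\gtrsim r\log T$. For noise level $\sigma$ and coefficient vectors of norm at most $B$, the squared Frobenius error is at most of order $\sigma^2r(d+T)/m+B^2rd/m$. When the tasks are diverse, the second term disappears and noiseless recovery is exact; for randomly drawn tasks, a total of order $rd\log T$ observations suffices. We give matching lower bounds in both cases. The error bounds contain no logarithmic factor, involve neither a condition number nor a minimum signal strength, and allow task-specific covariances and misspecified models. Since the restricted eigenvalue condition fails here, the proofs instead compare the estimator with dual solutions of problems from which a few tasks are left out.
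\end{abstract}

\section{Introduction}

Related prediction problems often depend on the same few features. With many tasks, these features can be learned from the pooled data even if no task has enough observations to be solved alone. The basic model consists of $T$ linear regressions in $d$ dimensions, with $m$ observations each, whose $d\times T$ coefficient matrix has small rank $r$. The classical estimator for this model penalizes the trace norm of the coefficient matrix \citep{amit2007,argyriou2008}. It is convex, has one tuning parameter, and does not take the rank as an input.

When $m$ exceeds a multiple of $d$, this estimator attains the optimal squared Frobenius error $\sigma^2r(d+T)/m$ \citep{rohde2011,negahban2011}. However, multi-task learning is most needed when $m$ is much smaller than $d$. The design of each task then has a large null space, and the restricted eigenvalue condition behind these results is false. \citet{boursier2022} gave the first estimation bound in this regime. For coefficient vectors of bounded norm, and up to a logarithm, it has order
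\begin{equation}\label{eq:old}
\sigma^2\,\frac{r(d^2/m+T)}{m}+\frac{rd(d+T)}{m}.
\end{equation}
Whether the additional factors of $d$ belong to the estimator or to its analysis was left open. For general convex losses, \citet{even2025} obtained guarantees for a trace norm relaxation when $m\gg\sqrt{rd}$, against $m\gg r$ for the intractable rank-constrained estimator, and remarked that the difference appears to be the cost of the relaxation. This leads to the question that we address: with few observations per task, is trace norm regularization as accurate as the best possible estimator?

In this paper, we answer the question in the affirmative for linear regression with $m\gtrsim r\log T$. If the coefficient vectors have norm at most $B$, we replace \eqref{eq:old} by
\[
\sigma^2\,\frac{r(d+T)}{m}+B^2\,\frac{rd}{m}.
\]
If no small group of tasks dominates a direction of the shared subspace, we remove the second term, so that the error is proportional to the noise however large the signal is. Both rates are minimax optimal up to constants.

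The difficulty is that a few tasks can be fitted to their own data at almost no cost in trace norm, while their coefficients are far from the truth. \citet{krahmer2021} described similar ill-conditioning in matrix completion and blind deconvolution. A common remedy is to add a constraint that forbids concentrated errors \citep{negahban2012}, but the radius of the constraint then enters the error bound. We show that the unconstrained estimator does not make concentrated errors. If a few tasks are left out, the dual solution of the remaining problem identifies a subspace of dimension $O(r)$ that is independent of their designs. A duality gap then forces the fitted coefficients of those tasks to lie close to this subspace.

Leave-one-out arguments have been used for convex $M$-estimators \citep{elkaroui2013} and for trace norm methods in matrix completion \citep{ding2020,chen2020}. The closest in aim is \citet{chen2020}, which tracks a nonconvex algorithm and needs a lower bound on the signal and control of its condition number. We work directly with the convex problem and need neither. Our proofs also use the factorized form of the trace norm \citep{srebro2005}, a count of large dual singular values modeled on the bound for the Lasso support in \citet{bickel2009}, and an auxiliary Huber loss. We handle that loss with the localized symmetric Bregman divergence technique of \citet{fan2018} and \citet{sun2020}, which \citet{tan2018} applied with a trace norm penalty.

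Other methods are available when $m<d$. They include spectral estimators \citep{tripuraneni2021,duchi2022,niu2024} and alternating schemes with spectral initialization \citep{thekumparampil2021,collins2021,nayer2023,vaswani2024}. Their guarantees depend on the smallest nonzero singular value of the coefficient matrix or on its condition number, and those for the alternating schemes ask for at least of order $r^2d$ observations in total. \citet{srinivasa2019} proposed a convex program based on a different norm together with a bound on the column norms.\\

\noindent\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $\|\cdot\|_\op$, $\|\cdot\|_\rF$, $\|\cdot\|_*$ for the operator, Frobenius and trace norms. Let $[T]=\{1,\ldots,T\}$, and let $e_t$ be a standard basis vector. The $t$th column of a $d\times T$ matrix $Z$ is $z_t$ or $Z_t$. For $S\subseteq[T]$, the matrix $Z_S$ is $Z$ with the columns outside $S$ set to zero. For a subspace $E$, we denote by $P_E$ and $P_E^\perp$ the orthogonal projections onto $E$ and its complement; a matrix in the subscript stands for its column space. Finally, $a\lesssim b$ means that $a\le Cb$, where $C$ depends only on the constant $K$ in Condition~\ref{con:design}.

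\section{Trace Norm Regularized Multi-Task Regression}

\subsection{Formulation}
For each task $t\in[T]$, where $T\ge3$, we observe $X_t\in\RR^{m\times d}$ and $y_t\in\RR^m$ with
\begin{equation}\label{eq:model}
y_t=X_tw_t^*+\varepsilon_t .
\end{equation}
The matrix $W^*=(w_1^*,\ldots,w_T^*)$ is fixed and has rank at most $r$, where $r\ge1$. Throughout, $\widehat W$ denotes any solution of
\begin{equation}\label{eq:est}
\underset{W\in\RR^{d\times T}}{\mathrm{minimize}}\ \bigg\{\frac1{2m}\sum_{t=1}^T\|y_t-X_tw_t\|^2+\lambda\|W\|_*\bigg\},\qquad\lambda>0.
\end{equation}

\subsection{Algorithm}
Problem \eqref{eq:est} can be solved by proximal gradient descent, which alternates a gradient step for each task with soft-thresholding of the singular values \citep{ji2009}. Our results hold for all minimizers simultaneously, so they do not depend on the solver or on its initialization.

\section{Statistical Theory}

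Let $x_{ti}^\top$ be the $i$th row of $X_t$. We assume that the pairs $(x_{ti},\varepsilon_{ti})$ are independent over $t$ and $i$, and impose two conditions.

\begin{condition}[\textsf{Design}]\label{con:design}
There is $K\ge1$ such that $X_t=\widetilde X_t\Sigma_t^{1/2}$ for each $t$, where $K^{-1}I\preceq\Sigma_t\preceq KI$ and the entries of $\widetilde X_t$ are i.i.d.\ with mean zero, variance one and sub-Gaussian norm at most $K$.
\end{condition}

\begin{condition}[\textsf{Noise}]\label{con:noise}
For all $t$ and $i$, $\EE(\varepsilon_{ti}x_{ti})=0$ and $\|\varepsilon_{ti}\|_{\psi_2}\le\sigma$.
\end{condition}

\noindent The covariances $\Sigma_t$ are unknown. The noise may depend on the covariates, so $w_t^*$ need only be the best linear predictor for task $t$. Our first result makes no assumption on how the tasks are arranged within their subspace.

\begin{theorem}[\textsf{Bounded Tasks}]\label{thm:bounded}
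There are constants $C,c>0$, depending only on $K$, such that the following holds under Conditions~\ref{con:design}--\ref{con:noise}. Suppose that $Cr\log T\le m\le d/2$, that $\max_t\|w_t^*\|\le B$, and that
\[
\lambda\ge C\big\{\sigma\sqrt{(d+T)/m}+B\sqrt{d/m}\big\}.
\]
Then, with probability at least $1-Ce^{-cm}$,
\[
\|\widehat W-W^*\|_\rF^2\lesssim\lambda^2r\qquad\text{and}\qquad\max_t\|\widehat w_t\|\lesssim B+\sigma .
\]
\end{theorem}

The smallest admissible $\lambda$ gives the rate $\sigma^2r(d+T)/m+B^2rd/m$. For example, if $B=\sigma=1$ and $T\ge d$, the average squared error per task is $O(r/m)$, where \eqref{eq:old} gives $O(rd/m)$. This is the order of error that one would get by knowing the subspace in advance. The second conclusion shows that a constraint on the column norms, with radius a large enough multiple of $B+\sigma$, would be inactive.

The term $B^2rd/m$ comes from directions that are used by too few tasks to be learned. The next definition measures how far $W^*$ is from having such directions.

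\begin{definition}[\textsf{Block Coherence}]
Let $W^*$ have rank $r$, and let $U\in\RR^{d\times r}$ and $V\in\RR^{T\times r}$ contain its left and right singular vectors. Write $v_t^\top$ for the $t$th row of $V$. The block coherence of $W^*$ is
\[
\mu=\frac Tr\,\max_{|S|=r}\Big\|\sum_{t\in S}v_tv_t^\top\Big\|_\op .
\]
\end{definition}

\noindent Taking $|S|=1$ instead gives the usual coherence $\mu_0=(T/r)\max_t\|v_t\|^2$. Neither quantity depends on the singular values of $W^*$.

\begin{lemma}\label{lem:coh}
We have $\mu_0\le\mu\le r\mu_0$. Suppose that $w_t^*=Q\alpha_t$, where $Q\in\RR^{d\times r}$ is any matrix of rank $r$ and the $\alpha_t$ are independent, mean-zero and isotropic, with sub-Gaussian norm at most $K$. If $T\ge Cr$ for a large enough $C$ depending on $K$, then $\mu\lesssim\log T$ with probability at least $1-2T^{-r}-2e^{-cT}$.
\end{lemma}

We now state our main result.

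\begin{theorem}[\textsf{Diverse Tasks}]\label{thm:diverse}
There are constants $C,c>0$, depending only on $K$, such that the following holds under Conditions~\ref{con:design}--\ref{con:noise}. Let $W^*$ have rank $r$ and block coherence $\mu$, and suppose that
\[
Cr\log T\le m\le d/2,\qquad T\ge C\mu r\,(d/m+\log r),\qquad\lambda\ge C\sigma\sqrt{(d+T)/m}.
\]
Then, with probability at least $1-Ce^{-cm}$,
\[
\|\widehat W-W^*\|_\rF^2\lesssim\lambda^2r .
\]
If $\sigma=0$, then with the same probability $W^*$ is the unique minimizer of $\|W\|_*$ subject to $X_tw_t=y_t$ for all $t$.
\end{theorem}

Theorem~\ref{thm:diverse} gives the rate $\sigma^2r(d+T)/m$ with no upper or lower bound on the singular values of $W^*$. By Lemma~\ref{lem:coh}, it applies to randomly drawn tasks, with any covariance of rank $r$, as soon as $m\gtrsim r\log T$ and $mT\gtrsim rd\log T$. Both requirements are within a factor $\log T$ of the parameter count. Under the usual coherence assumption alone, $T\gtrsim\mu_0r^2(d/m+\log r)$ suffices.

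Both theorems also control the learned representation. If $\widehat U$ contains the $r$ leading left singular vectors of $\widehat W$, then $\|P_{\widehat U}^\perp W^*\|_\rF\le2\|\widehat W-W^*\|_\rF$ by the Eckart--Young theorem. The next result shows that the two rates cannot be improved by any method.

\begin{theorem}[\textsf{Lower Bounds}]\label{thm:lower}
Let $x_{ti}\sim N(0,I)$ and $\varepsilon_{ti}\sim N(0,\sigma^2)$ be independent, and let $m\le d/2$ and $r\le\min(T,d/2)$. There is a universal $c>0$ such that the following hold for every estimator $\widetilde W$.
\begin{enumerate}
\item[(a)] For some $W^*$ with rank at most $r$ and $\max_t\|w_t^*\|\le B$, with probability at least $c$,
\[
\|\widetilde W-W^*\|_\rF^2\ge c\min\big\{B^2T,\ \sigma^2r(d+T)/m+B^2rd/m\big\}.
\]
\item[(b)] Let $\mu$ be the block coherence of any $d\times T$ matrix of rank $r$. For some $W^*$ with rank $r$ and block coherence at most $2\mu$, with probability at least $c$,
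\[
\|\widetilde W-W^*\|_\rF^2\ge c\,\sigma^2r(d+T)/m .
\]
\end{enumerate}
\end{theorem}

\noindent The error $B^2T$ in part (a) is attained by the zero estimator. Thus Theorem~\ref{thm:bounded} is optimal whenever its bound improves on the trivial one.

\section{Discussion}

We have shown that trace norm regularized least squares attains the minimax rate for multi-task regression with as few as $O(r\log T)$ observations per task. In this model, the polynomial losses in earlier bounds are not caused by convex relaxation.

Our results have three limitations. They concern the squared loss with sub-Gaussian designs, and so do not cover the general convex losses of \citet{even2025}. The factor $\log T$ in the requirement on $m$ comes from maxima over sets of tasks, and may be removable. Finally, the total sample size in Theorem~\ref{thm:diverse} is nearly linear in $r$ under block coherence, but quadratic in $r$ under the usual coherence. The last point raises a question that we have not resolved:
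\begin{quote}
{\it Does \eqref{eq:est} attain the rate $\sigma^2r(d+T)/m$ for every incoherent $W^*$ once $mT$ exceeds $r(d+T)$ by logarithmic factors?}
\end{quote}

\newpage
\appendix

\section{Preliminaries}\label{app:prelim}

Dividing $y_t$, $W^*$, $\sigma$ and $B$ by $\lambda$, we may assume that $\lambda=1$. In Appendices~\ref{app:prelim}--\ref{app:basic} we put $A_t=X_t/\sqrt m$ and $\xi_t=\varepsilon_t/\sqrt m$, and write $y_t$ for $y_t/\sqrt m=A_tw_t^*+\xi_t$. The objective becomes $\frac12\sum_t\|y_t-A_tw_t\|^2+\|W\|_*$. Let
\[
\omega=\sqrt{m/d},\qquad n_0=\lfloor d/\log T\rfloor,\qquad\Xi=(A_1^\top\xi_1,\ldots,A_T^\top\xi_T).
\]
We use a small constant $\eta>0$ depending only on $K$. \emph{Constants hidden in $\lesssim$ do not depend on $\eta$.} The constant $C$ of the theorems is chosen after $\eta$. The lemmas of this appendix are proved in Appendix~\ref{app:basic}.

\begin{definition}[\textsf{Regular Pair}]
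Let $E\subseteq\RR^d$ be a subspace and $\cT\subseteq[T]$. The pair $(E,\cT)$ is regular if, for all $S\subseteq\cT$ with $|S|\le n_0$ and all $Z\in\RR^{d\times T}$,
\begin{align}
\sum_{t\in S}\|z_t\|&\le C_0\sum_{t\in S}\|A_tz_t\|+C_0\omega^{-1}\|P_E^\perp Z_S\|_*,\label{eq:L}\\
\sum_{t\in S}\|A_tz_t\|&\le C_0\sum_{t\in S}\|z_t\|+C_0\omega^{-1}\|P_E^\perp Z_S\|_*.\label{eq:U}
\end{align}
\end{definition}

\begin{lemma}\label{lem:regular}
There are $C_0\ge1$ and $c_1>0$, depending only on $K$, with the following properties. A fixed pair $(E,\cT)$ with $\dim E+\log T\le c_1m$ is regular with probability at least $1-2e^{-c_1m}$. Moreover, with probability at least $1-2Te^{-c_1m}$,
\begin{equation}\label{eq:smin}
\|\zeta\|\le C_0\omega\|A_t^\top\zeta\|\qquad\text{for all }t\in[T],\ \zeta\in\RR^m.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:noise}
With probability at least $1-4Te^{-cm}$, we have $\max_t\|\xi_t\|\lesssim\sigma$ and $\|\Xi\|_\op\lesssim\sigma\sqrt{(d+T)/m}$.
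\end{lemma}

Let $\mathcal E$ be the event that $(\col(W^*),[T])$ is regular and that \eqref{eq:smin} and the bounds of Lemma~\ref{lem:noise} hold. Under the assumptions of either theorem, $\PP(\mathcal E)\ge1-Ce^{-cm}$, and on $\mathcal E$,
\begin{equation}\label{eq:noise}
\max_t\|\xi_t\|\le\eta\omega,\qquad\|\Xi\|_\op\le\eta.
\end{equation}
We work on $\mathcal E$ from now on. In the next two lemmas, $k$ is a positive integer with $17C_0^2k/\omega^2\le n_0$. We only use them with $k\lesssim r$, and we only use \eqref{eq:L}--\eqref{eq:U} with $|S|\lesssim r/\omega^2$. These size restrictions hold because $m\ge Cr\log T$.

\begin{lemma}[\textsf{Restricted Eigenvalues Outside a Few Tasks}]\label{lem:rsc}
Let $Z=Z^{(1)}+Z^{(2)}$ with $\rank(Z^{(1)})\le k$. There is a set $S$ with $|S|\le16C_0^2k/\omega^2$ such that, for every $G\subseteq S^c$,
\[
\|Z_G\|_\rF\le2C_0\Big(\sum_{t\in G}\|A_tz_t\|^2\Big)^{1/2}+\|Z^{(2)}\|_*/\sqrt k.
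\]
\end{lemma}

\begin{lemma}[\textsf{Few Large Singular Values}]\label{lem:count}
Let $\zeta_t\in\RR^m$ satisfy $\max_t\|\zeta_t\|\le\omega/(16C_0)$ and $\sum_t\|\zeta_t\|^2\le k/(16C_0)^2$. Then fewer than $k$ singular values of $(A_1^\top\zeta_1,\ldots,A_T^\top\zeta_T)$ exceed $1/4$.
\end{lemma}

For $Y\in\RR^{d\times T}$, let $E(Y)$ and $F(Y)$ be the spans of its left and right singular vectors with singular value greater than $1/2$. A factorization $W=LR^\top$ is \emph{balanced} if $\|L\|_\rF^2=\|R\|_\rF^2=\|W\|_*$; the singular value decomposition provides one. Recall that $Y\in\partial\|W\|_*$ if and only if $\|Y\|_\op\le1$ and $\ip YW=\|W\|_*$.

\begin{lemma}[\textsf{Duality Gap}]\label{lem:gap}
Let $\|Y\|_\op\le1$, let $W=LR^\top$ be balanced, and put $\beta=\|W\|_*-\ip YW\ge0$. Then
\[
\|R-Y^\top L\|_\rF^2\le2\beta,\qquad\|P_{E(Y)}^\perp L\|_\rF^2\le3\beta,\qquad\|P_{E(Y)}^\perp WP_{F(Y)}^\perp\|_*\le3\beta.
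\]
In particular, if $Y\in\partial\|W\|_*$, then $\col(W)\subseteq E(Y)$ and $Y^\top W=RR^\top\succeq0$.
\end{lemma}

We also use two standard facts. If $W^\circ$ has singular vector matrices $U^\circ,V^\circ$, the form of $\partial\|W^\circ\|_*$ gives
\begin{equation}\label{eq:sub}
\|W\|_*\ge\|W^\circ\|_*+\ip{U^\circ V^{\circ\top}}{W-W^\circ}+\|P_{U^\circ}^\perp WP_{V^\circ}^\perp\|_*.
\end{equation}
If $Z=Z^{(1)}+Z^{(2)}$ with $\rank(Z^{(1)})\le k$, projecting onto $\col(Z^{(1)})$ and its complement gives
\begin{equation}\label{eq:split}
\|Z_G\|_*\le\sqrt k\,\|Z_G\|_\rF+\|Z^{(2)}\|_*\qquad\text{for every }G\subseteq[T].
\end{equation}

\section{Proof of Theorem~\ref{thm:bounded}}

\begin{proof}
By the choice of $\lambda$, we have $B\le\eta\omega$. Inequality \eqref{eq:U} with $S=\{t\}$ gives $\|A_tw_t^*\|\le C_0B$. Put $b=C_0B+\max_t\|\xi_t\|$. Then $\|y_t\|\le b$, and $b$ satisfies both $b\lesssim B+\sigma$ and $b\le2C_0\eta\omega$.

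Let $W$ solve the problem restricted to a set of tasks $\cT\subseteq[T]$, with zero columns outside $\cT$, and let $H=W-W^*_\cT$. By optimality, the matrix $Y$ with $Y_t=A_t^\top(y_t-A_tw_t)$ on $\cT$ and $Y_t=0$ elsewhere lies in $\partial\|W\|_*$. Since $Y^\top W\succeq0$, we have $\ip{y_t-A_tw_t}{A_tw_t}\ge0$. Hence
\begin{equation}\label{eq:fit}
\|A_tw_t\|\le b\qquad\text{and}\qquad\|A_th_t\|\le2b .
\end{equation}

\textbf{Error outside a few tasks:}
Let $\theta$ be the sum of the singular values of $W$ beyond the first $2r$. Then $H$ is the sum of a matrix of rank at most $3r$ and a matrix of trace norm $\theta$. Apply Lemma~\ref{lem:rsc} with $k=64r$ to obtain $S$, and put $G=\cT\setminus S$, $\Delta=\|H_G\|_\rF$ and $\Gamma=\sum_{t\in G}\|A_th_t\|^2$. Then
\[
|S|\lesssim r/\omega^2,\qquad\Delta\le2C_0\sqrt\Gamma+\theta/(8\sqrt r).
\]
We compare the objective at $W$ with its value at $W^\circ=W_G^*$. In \eqref{eq:sub}, the matrix $U^\circ V^{\circ\top}$ vanishes outside the columns in $G$, so the inner product is at least $-\sqrt r\Delta$. The last term is at least $\theta$, because $W-P_{U^\circ}^\perp WP_{V^\circ}^\perp$ has rank at most $2r$. Dropping the losses of $W$ on $S$, we obtain
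\[
\Gamma/2+\theta\le\ip\Xi{H_G}+\sqrt r\Delta+|S|b^2/2 .
\]
By \eqref{eq:noise} and \eqref{eq:split}, $\ip\Xi{H_G}\le\eta(\sqrt{3r}\Delta+\theta)$. For $\eta\le1/4$, it follows that
\[
\Gamma+\theta\le4\sqrt r\Delta+|S|b^2\le8C_0\sqrt{r\Gamma}+\theta/2+|S|b^2.
\]
Since $|S|b^2\lesssim r$, this yields $\Gamma+\theta\lesssim r$. Using \eqref{eq:fit} on $S$, we conclude that
\begin{equation}\label{eq:apriori1}
\|H_G\|_\rF^2\lesssim r,\qquad\sum_{t\in\cT}\|A_th_t\|^2\lesssim r.
\end{equation}
Now $Y=\Xi_\cT-(A_t^\top A_th_t)_{t\in[T]}$, and $2b\le\omega/(16C_0)$ for small $\eta$. Lemma~\ref{lem:count} and Weyl's inequality therefore give $\dim E(Y)\le k_1$ for a deterministic $k_1\lesssim r$.

\textbf{Bound for each task:}
Fix $t$. Let $(W,Y)$ correspond to $\cT=[T]$, with $W=\widehat W$. Let $(W',Y')$ correspond to $\cT=[T]\setminus\{t\}$, chosen measurably from the data of those tasks. The subspace $E'=E(Y')$ is independent of $A_t$. By Lemma~\ref{lem:regular} and a union bound, outside an event of probability $2Te^{-c_1m}$, the pair $(E',\{t\})$ is regular for every $t$ for which $\dim E'\le k_1$. On $\mathcal E$ this covers all $t$.

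Put $\beta=\|W\|_*-\ip{Y'}W$. Since $\|W'\|_*\ge\ip Y{W'}$,
\[
\beta\le\ip{Y-Y'}{W-W'}=-\sum_{s\ne t}\|A_s(w_s-w_s')\|^2+\ip{y_t-A_tw_t}{A_tw_t}\le b^2/4.
\]
Let $W=LR^\top$ be balanced. As $Y'e_t=0$, we have $w_t=L(R-Y'^\top L)^\top e_t$. Lemma~\ref{lem:gap} gives $\|P_{E'}^\perp w_t\|\le\sqrt{3\beta}\sqrt{2\beta}\le b^2$. By \eqref{eq:L} and \eqref{eq:fit},
\[
\|w_t\|\le C_0b+C_0b^2/\omega\lesssim b.
\]
This is the second claim. It also implies that $\|h_t\|\lesssim\omega$ for every $t$, so that $\|H_S\|_\rF^2\lesssim|S|\omega^2\lesssim r$. Together with \eqref{eq:apriori1}, this proves the first claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:diverse}}\label{app:diverse}

The responses are no longer small relative to $\lambda$, which calls for two changes. A task that is left out is replaced by a weak penalty centered at its true coefficient. In addition, we first truncate the residuals with a Huber loss, so that Lemma~\ref{lem:count} applies, and then show that the truncation has little effect.

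We begin with consequences of block coherence. Let $\nu=\mu r/T$. By assumption,
\begin{equation}\label{eq:nu}
\nu\le\eta^2\omega^2,\qquad\nu\log r\le1,
\end{equation}
and in particular $\|v_t\|\le\eta\omega$. Averaging over subsets of size $r$ gives $\|\sum_{t\in S}v_tv_t^\top\|_\op\le\nu\max(1,|S|/r)$ for every $S$. Hence, if $G\subseteq[T]$ has $|G^c|\lesssim r/\omega^2$ and $\eta$ is small enough, then $\sum_{t\in G}v_tv_t^\top\succeq I/2$. For such a set $G$, let $V_G$ be $V$ with the rows outside $G$ set to zero, and define
\[
\Phi=V_G(V_G^\top V_G)^{-1},\qquad\phi_t=\Phi v_t\in\RR^T.
\]
Then $V^\top\Phi=I$ and $\|\Phi\|_\op\le\sqrt2$. The vectors $\phi_t$ are supported on $G$ and satisfy
\begin{equation}\label{eq:phi}
W^*\phi_t=w_t^*,\qquad\|\phi_t\|\le\sqrt2\eta\omega,\qquad\|(\phi_t)_{t\in S}\|_\op\le\sqrt{2\nu}\quad\text{if }|S|\le r.
\end{equation}
Since $I-\Phi V^\top=P_V^\perp(I-\Phi V^\top)$, the decomposition $H=H_G\Phi V^\top+H(I-\Phi V^\top)$ shows that every $H$ satisfies
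\begin{equation}\label{eq:perp}
\|P_U^\perp H\|_*\le\sqrt{2r}\,\|H_G\|_\rF+3\|P_U^\perp HP_V^\perp\|_*.
\end{equation}

Next we define the auxiliary problems. Let $\kappa=3\eta\omega$ and $\tau_0=\omega/(64C_0)$. Let $\ell_\tau(u)$ equal $u^2/2$ for $0\le u\le\tau$ and $\tau u-\tau^2/2$ for $u>\tau$. For $S_0\subseteq[T]$ and $\tau\in\{\tau_0,\infty\}$, problem $\cP(S_0,\tau)$ is
\[
\underset W{\mathrm{minimize}}\ \bigg\{\sum_{t\notin S_0}\ell_\tau(\|y_t-A_tw_t\|)+\kappa\sum_{t\in S_0}\|w_t-w_t^*\|+\|W\|_*\bigg\}.
\]
It does not involve the data of the tasks in $S_0$, and $\cP(\emptyset,\infty)$ is \eqref{eq:est}. For a minimizer $W$, write $H=W-W^*$ and $\rho_t=y_t-A_tw_t$. Put $\psi_t=\Pi_\tau(\rho_t)$, where $\Pi_\tau$ is the projection onto the centered ball of radius $\tau$. By optimality there is $Y\in\partial\|W\|_*$ with
\begin{equation}\label{eq:kkt}
Y_t=A_t^\top\psi_t\quad(t\notin S_0),\qquad Y_t\in-\kappa\,\partial\|h_t\|\quad(t\in S_0).
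\end{equation}
We call $(W,Y)$ a solution. Since $\|Y_t\|\le1$, inequality \eqref{eq:smin} gives
\begin{equation}\label{eq:psi}
\|\psi_t\|\le C_0\omega\qquad(t\notin S_0).
\end{equation}
The following two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[\textsf{Error Outside a Few Tasks}]\label{lem:apriori}
If $|S_0|\le2r$, every solution of $\cP(S_0,\tau)$ satisfies $\sum_{t\notin S_0}\|\psi_t-\xi_t\|^2\lesssim r$. Moreover, there is a set $G\subseteq S_0^c$ such that
\[
|G^c|\lesssim r/\omega^2,\qquad\|H_G\|_\rF^2\lesssim r,\qquad\max_{t\in G}\|\rho_t\|\le\tau_0.
\]
\end{lemma}

\begin{lemma}[\textsf{Leaving Out a Group of Tasks}]\label{lem:loo}
Let $S_0$ and $S$ be disjoint, with $|S_0|\le r$ and $1\le|S|=n\le r$. Let $(W,Y)$ solve $\cP(S_0,\tau)$ and let $(W',Y')$ solve $\cP(S_0\cup S,\tau)$. Suppose that $\dim E(Y')\le k$, where $r\le k\lesssim r$, and that $(E(Y')+\col(U),S)$ is regular. Then
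\[
\frac1n\sum_{t\in S}\big(\|\rho_t\|+\|h_t\|\big)\lesssim\eta^{-1/2}\big(\eta\omega+\sqrt{r\nu/n}\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:diverse}]
For each $\tau$ and each $S'$ with $|S'|\le2r$, select a solution of $\cP(S',\tau)$ measurably from the data outside $S'$. Let $k$ be a constant multiple of $r$, large enough for the two dimension bounds below; these bounds do not depend on $k$ or $\eta$. There are at most $2(T+1)^{2r}$ selected solutions, and $m\ge Cr\log T$. By Lemma~\ref{lem:regular}, the following therefore holds with probability at least $1-Ce^{-cm}$: whenever the selected solution $(W',Y')$ of $\cP(S',\tau)$ has $\dim E(Y')\le k$, the pair $(E(Y')+\col(U),S')$ is regular. We work on the intersection of this event with $\mathcal E$.

\textbf{Dual dimension under the Huber loss:}
Let $|S_0|\le2r$, and let $(W,Y)$ solve $\cP(S_0,\tau_0)$. Outside $S_0$ we have $Y_t=\Xi_t+A_t^\top(\psi_t-\xi_t)$, with $\|\psi_t-\xi_t\|\le2\tau_0\le\omega/(16C_0)$. The columns in $S_0$ contribute rank at most $2r$. Lemmas~\ref{lem:apriori} and \ref{lem:count}, together with $\|\Xi\|_\op\le1/4$ and Weyl's inequality, give $\dim E(Y)\lesssim r$.

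\textbf{Few residuals are truncated:}
Now let $|S_0|\le r$, and let $S$ consist of the $r$ tasks outside $S_0$ with the largest $\|\rho_t\|$. Such a set exists because $T\ge2r$. By the previous step, Lemma~\ref{lem:loo} applies with $\tau=\tau_0$ and $n=r$. With \eqref{eq:nu}, it gives $\sum_{t\in S}\|\rho_t\|\lesssim\sqrt\eta\,r\omega$, which is at most $r\tau_0$ for small $\eta$. Every remaining task has $\|\rho_t\|$ at most the average over $S$, and so has $\rho_t=\psi_t$. Therefore
\begin{equation}\label{eq:trunc}
\sum_{t\notin S_0}\|\rho_t-\psi_t\|\le r\tau_0.
\end{equation}

\textbf{Dual dimension under the squared loss:}
For the same $S_0$, let $(\overline W,\overline Y)$ solve $\cP(S_0,\infty)$, with residuals $\overline\rho_t$. Monotonicity of subdifferentials and \eqref{eq:kkt} give
\[
0\le\ip{\overline Y-Y}{\overline W-W}\le\sum_{t\notin S_0}\ip{\overline\rho_t-\psi_t}{\rho_t-\overline\rho_t}.
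\]
Rearranging, and using \eqref{eq:psi} for both problems and then \eqref{eq:trunc}, we get
\[
\sum_{t\notin S_0}\|\overline\rho_t-\psi_t\|^2\le\sum_{t\notin S_0}\ip{\overline\rho_t-\psi_t}{\rho_t-\psi_t}\le2C_0\omega r\tau_0=128C_0^2r\tau_0^2.
\]
Thus at most $128C_0^2r$ tasks outside $S_0$ have $\|\overline\rho_t-\psi_t\|>\tau_0$. Their columns and those in $S_0$ contribute rank $\lesssim r$ to $\overline Y$. The other tasks satisfy $\|\overline\rho_t-\xi_t\|\le3\tau_0\le\omega/(16C_0)$. As in the first step, Lemmas~\ref{lem:apriori} and \ref{lem:count} give $\dim E(\overline Y)\lesssim r$.

\textbf{Upper bound for the estimator:}
We can now apply Lemma~\ref{lem:loo} to $W=\widehat W$, with $S_0=\emptyset$, $\tau=\infty$ and any nonempty $S$ of size at most $r$. In this step $\eta$ is fixed and is absorbed in the constants. Let $h_{(1)}\ge h_{(2)}\ge\cdots$ be the ordered column norms of $H=\widehat W-W^*$. Choosing the $n$ largest columns for $S$ gives $h_{(n)}^2\lesssim\omega^2+r\nu/n$ for $n\le r$. By \eqref{eq:nu},
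\[
\sum_{n\le r}h_{(n)}^2\lesssim r\omega^2+r\nu(1+\log r)\lesssim r,\qquad h_{(r)}\lesssim\omega.
\]
With $G$ from Lemma~\ref{lem:apriori}, we conclude that
\[
\|H\|_\rF^2\le\|H_G\|_\rF^2+\sum_{n\le r}h_{(n)}^2+|G^c|\,h_{(r)}^2\lesssim r.
\]

\textbf{Exact recovery:}
Let $\sigma=0$. Suppose that $A_th_t=0$ for all $t$ and that $\|W^*+H\|_*\le\|W^*\|_*$. Put $\theta=\|P_U^\perp HP_V^\perp\|_*$. Lemma~\ref{lem:rsc} with $k=4r$ gives a set $G$ with $|G^c|\lesssim r/\omega^2$ and $\|H_G\|_\rF\le\theta/(2\sqrt r)$. By \eqref{eq:L} and \eqref{eq:perp}, $\omega\sum_{t\notin G}\|h_t\|\lesssim\theta$. Hence \eqref{eq:sub} yields, for small $\eta$,
\[
\theta\le-\ip{UV^\top}H\le\sqrt r\,\|H_G\|_\rF+\eta\omega\sum_{t\notin G}\|h_t\|\le3\theta/4.
\]
So $\theta=0$, and the two preceding bounds give $H=0$.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:diverse}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:apriori}}

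\begin{proof}
For $t\notin S_0$, let $a_t=A_th_t=\xi_t-\rho_t$ and $\gamma_t=\ip{\xi_t-\psi_t}{a_t}$. Since $\|\xi_t\|\le\tau_0/2$, we have $\Pi_\tau(\xi_t)=\xi_t$, so $\gamma_t$ is the symmetric Bregman divergence of the loss of task $t$. It satisfies
\begin{equation}\label{eq:gamma}
\gamma_t\ge\|\psi_t-\xi_t\|^2,\qquad\gamma_t\ge\|a_t\|\min(\|a_t\|,\tau_0/2).
\end{equation}
The first bound is firm nonexpansiveness of $\Pi_\tau$. For the second, we shrink $a_t$ into the quadratic region, as in \citet{sun2020} and \citet{tan2018}. With $s=\min\{1,\tau_0/(2\|a_t\|)\}$, monotonicity of $\Pi_\tau$ gives $\gamma_t\ge\ip{\xi_t-\Pi_\tau(\xi_t-sa_t)}{a_t}=s\|a_t\|^2$.

Put $\Gamma=\sum_{t\notin S_0}\gamma_t$ and $\theta=\|P_U^\perp HP_V^\perp\|_*$. By \eqref{eq:sub}, $\ip YH\ge\|W\|_*-\|W^*\|_*\ge\ip{UV^\top}H+\theta$. Substitute \eqref{eq:kkt}, and discard the tasks in $S_0$ using $\|v_t\|\le\kappa$. This gives
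\begin{equation}\label{eq:basic}
\Gamma+\theta\le\sum_{t\notin S_0}\big\{\ip{\xi_t}{a_t}-\ip{Uv_t}{h_t}\big\}.
\end{equation}

\textbf{Choice of the set:}
Let $k$ be a large constant multiple of $r$. The matrix $H-P_U^\perp HP_V^\perp$ has rank at most $2r$, so Lemma~\ref{lem:rsc} applies to $H$ and gives a set $S_1$. Define
\[
\bar a=\max\{\tau_0/2,\ 2\Gamma\omega^2/(k\tau_0)\},\qquad S_2=\{t\notin S_0:\|a_t\|>\bar a\}.
\]
By \eqref{eq:gamma}, each $t\in S_2$ has $\gamma_t>\Gamma\omega^2/k$, so $|S_2|\le k/\omega^2$. Let $G=(S_0\cup S_1\cup S_2)^c$, so that $|G^c|\lesssim r/\omega^2$. For $t\in G$, \eqref{eq:gamma} gives $\|a_t\|^2\le2\bar a\gamma_t/\tau_0$. Hence $(\sum_{t\in G}\|a_t\|^2)^{1/2}\le\sqrt\Gamma+128C_0\Gamma/\sqrt k$. If $k/r$ is large enough, Lemma~\ref{lem:rsc} yields
\begin{equation}\label{eq:Delta}
\Delta:=\|H_G\|_\rF\le2C_0\sqrt\Gamma+(\Gamma+\theta)/(8\sqrt r).
\end{equation}

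\textbf{Tasks in $G$:}
By \eqref{eq:noise}, \eqref{eq:split} and \eqref{eq:Delta}, their contribution to \eqref{eq:basic} is
\[
\ip{\Xi-UV^\top}{H_G}\le\eta(\sqrt{2r}\Delta+\theta)+\sqrt r\Delta\le4C_0\sqrt{r\Gamma}+(\Gamma+\theta)/4+\eta\theta.
\]

\textbf{Tasks in $S'=G^c\setminus S_0$:}
Their contribution is at most $\eta\omega\sum_{t\in S'}(\|a_t\|+\|h_t\|)$. By \eqref{eq:gamma}, $\|a_t\|\le\tau_0/2+2\gamma_t/\tau_0$, so $\omega\sum_{t\in S'}\|a_t\|\lesssim r+\Gamma$. By \eqref{eq:L} with $E=\col(U)$, followed by \eqref{eq:perp} and \eqref{eq:Delta},
\[
\omega\sum_{t\in S'}\|h_t\|\lesssim r+\Gamma+\sqrt r\Delta+\theta\lesssim r+\Gamma+\theta.
\]
These tasks therefore contribute $\lesssim\eta(r+\Gamma+\theta)$.

For small $\eta$, \eqref{eq:basic} now gives $\Gamma+\theta\le4C_0\sqrt{r\Gamma}+(\Gamma+\theta)/2+r$. Thus $\Gamma+\theta\lesssim r$, and $\Delta^2\lesssim r$ by \eqref{eq:Delta}. The first claim follows from \eqref{eq:gamma}. Finally, remove from $G$ the tasks with $\|a_t\|>\tau_0/2$. There are at most $4\Gamma/\tau_0^2\lesssim r/\omega^2$ of them, and the others have $\|\rho_t\|\le\|\xi_t\|+\|a_t\|\le\tau_0$.
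\end{proof}

\subsection{Proof of Lemma~\ref{lem:loo}}

\begin{proof}
Primes refer to $(W',Y')$. Let $Z=W-W'$ and $E'=E(Y')+\col(U)$, and put
\[
b=\eta\omega+\sqrt{r\nu/n},\qquad s_z=\sum_{t\in S}\|z_t\|,\qquad s_\rho=\sum_{t\in S}\|\rho_t\|,
\]
\[
\beta=\|W\|_*-\ip{Y'}W,\qquad D=\sum_{t\in S}\ip{Y_t-Y_t'}{z_t}.
\]

\textbf{Stability of the other tasks:}
By Lemma~\ref{lem:gap}, $\col(W')\subseteq E(Y')$. So $Z$ is the sum of a matrix of rank at most $2k$ and the matrix $P_{E(Y')}^\perp WP_{F(Y')}^\perp$, whose trace norm is at most $3\beta$. Apply Lemma~\ref{lem:rsc} to $Z$, with $2k$ in place of $k$. Let $G$ be the complement of the resulting set, intersected with the two sets that Lemma~\ref{lem:apriori} provides for $W$ and $W'$. Then $|G^c|\lesssim r/\omega^2$, and $G$ is disjoint from $S_0\cup S$. Define $\phi_t$ from this set $G$.

We have $\beta\le\ip{Y-Y'}Z$. For $t\notin S$, the two problems use the same convex loss, so $\ip{Y_t-Y_t'}{z_t}\le0$. For $t\in G$, neither residual is truncated, and this term equals $-\|A_tz_t\|^2$. Therefore
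\begin{equation}\label{eq:D}
0\le\beta+\sum_{t\in G}\|A_tz_t\|^2\le D.
\end{equation}
By Lemma~\ref{lem:rsc} and $n\le k$,
\[
\sqrt n\,\|Z_G\|_\rF\lesssim\sqrt{nD}+D\lesssim n\omega+D/\omega.
\]
Let $J=(Z\phi_t)_{t\in S}=Z_G(\phi_t)_{t\in S}$. By \eqref{eq:nu} and \eqref{eq:phi}, $\|J\|_\rF\le\sqrt2\eta\omega\|Z_G\|_\rF$. Both $\|J\|_*$ and $\sum_{t\in S}\|Z\phi_t\|$ are at most $\sqrt n\|J\|_\rF$. Since $\eta\omega\le b$, it follows that
\begin{equation}\label{eq:J}
\|J\|_*+\sum_{t\in S}\|Z\phi_t\|\lesssim D+\omega nb.
\end{equation}

\textbf{Error of $W'$ on $S$:}
Let $t\in S$. Since $Y'^\top W'\succeq0$ and $W^*(e_t-\phi_t)=0$, we have $\ip{Y_t'-Y'\phi_t}{h_t'-H'\phi_t}\ge0$. By \eqref{eq:kkt}, $\ip{Y_t'}{h_t'}=-\kappa\|h_t'\|$ and $\|Y_t'\|\le\kappa$. Also $\|Y'\phi_t\|\le\|\phi_t\|\le\kappa/2$. Expanding the inner product gives $\|h_t'\|\le3\|H'\phi_t\|$. Hence, by \eqref{eq:phi} and Lemma~\ref{lem:apriori},
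\begin{equation}\label{eq:hprime}
\sum_{t\in S}\big(\|h_t'\|+\|H'\phi_t\|\big)\le4\sqrt{2n\nu}\,\|H_G'\|_\rF\lesssim nb.
\end{equation}

\textbf{Distance of $Z_S$ from $E'$:}
Let $W=LR^\top$ be balanced. For $t\in S$, put
\[
p_t=R^\top(e_t-\phi_t),\qquad q_t=Y'(e_t-\phi_t),\qquad\delta_t=(R-Y'^\top L)^\top(e_t-\phi_t).
\]
Then $p_t=L^\top q_t+\delta_t$, so $\|p_t\|^2=\ip{Lp_t}{q_t}+\ip{p_t}{\delta_t}$. Since $\|q_t\|\le5\eta\omega$, this implies
\[
\|p_t\|^2\le10\eta\omega\|Lp_t\|+\|\delta_t\|^2.
\]
The matrix $(e_t-\phi_t)_{t\in S}$ has operator norm at most $2$, so Lemma~\ref{lem:gap} gives $\sum_{t\in S}\|\delta_t\|^2\le8\beta$. Moreover,
\[
Lp_t=W(e_t-\phi_t)=z_t-Z\phi_t+h_t'-H'\phi_t.
\]
Combining these facts with \eqref{eq:D}--\eqref{eq:hprime}, we obtain $\sum_{t\in S}\|p_t\|^2\lesssim\eta\omega s_z+D+\omega nb$. The columns of $H'$ lie in $E'$, so the last display also gives $P_{E'}^\perp z_t=P_{E'}^\perp Lp_t+P_{E'}^\perp Z\phi_t$. By Lemma~\ref{lem:gap} and \eqref{eq:J},
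\[
\|P_{E'}^\perp Z_S\|_*\le\frac12\|P_{E'}^\perp L\|_\rF^2+\frac12\sum_{t\in S}\|p_t\|^2+\|J\|_*\lesssim\eta\omega s_z+D+\omega nb.
\]
Since $(E',S)$ is regular, \eqref{eq:L} yields
\begin{equation}\label{eq:sz}
s_z\lesssim\sum_{t\in S}\|A_tz_t\|+\eta s_z+D/\omega+nb.
\end{equation}

\textbf{Bound on the residuals:}
For $t\in S$, we have $A_tz_t=(\xi_t-A_th_t')-\rho_t$. As $h_t'\in E'$, inequalities \eqref{eq:U}, \eqref{eq:noise} and \eqref{eq:hprime} give $\sum_{t\in S}\|\xi_t-A_th_t'\|\lesssim nb$. Thus $\sum_{t\in S}\|A_tz_t\|\lesssim s_\rho+nb$. In addition, $D=\sum_{t\in S}\{\ip{\psi_t}{A_tz_t}-\ip{Y_t'}{z_t}\}$, so \eqref{eq:psi} gives
\begin{equation}\label{eq:last}
D+\sum_{t\in S}\ip{\psi_t}{\rho_t}\lesssim\omega nb+\eta\omega s_z.
\end{equation}
Both terms on the left are nonnegative. Substituting the bound on $D$ into \eqref{eq:sz} and taking $\eta$ small, we find that $s_z\lesssim s_\rho+nb$.

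Let $\tau_1=\sqrt\eta\,\omega\le\tau_0$. Then $\ip{\psi_t}{\rho_t}=\|\rho_t\|\min(\|\rho_t\|,\tau)\ge\tau_1(\|\rho_t\|-\tau_1)$. Since $\tau_1^2\le\omega b$, inequality \eqref{eq:last} implies
\[
\sqrt\eta\,\omega s_\rho\lesssim\omega nb+\eta\omega s_\rho .
\]
For small $\eta$, this gives $s_\rho\lesssim nb/\sqrt\eta$. The same bound follows for $s_z$, and then for $\sum_{t\in S}\|h_t\|\le s_z+\sum_{t\in S}\|h_t'\|$.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:prelim}}\label{app:basic}

\subsection{Proof of Lemma~\ref{lem:regular}}

\begin{proof}
Let $f(Z)=\sum_t(\|A_tz_t\|-\EE\|A_tz_t\|)$. Its terms are independent and centered, so Lemma~\ref{lem:incr} gives $\|f(Z)-f(Z')\|_{\psi_2}\lesssim\|Z-Z'\|_\rF/\sqrt m$. The same lemma gives $|\EE\|A_tz\|-\|\Sigma_t^{1/2}z\||\lesssim\|z\|/\sqrt m$. Since $m\ge1/c_1$, for small $c_1$ we have
\begin{equation}\label{eq:mean}
\|z\|/(2\sqrt K)\le\EE\|A_tz\|\le\sqrt K\|z\|.
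\end{equation}
For $\delta>0$, let $\mathcal K$ be the set of matrices that are supported on at most $n_0$ columns in $\cT$ and satisfy $\sum_t\|z_t\|\le1$ and $\|P_E^\perp Z\|_*\le\delta\omega$. Its diameter is at most $2$. If $N$ is a standard Gaussian $d\times T$ matrix, the Gaussian width of $\mathcal K$ is at most
\[
\EE\max_t\|P_EN_t\|+\delta\omega\,\EE\max_{|S|\le n_0}\|N_S\|_\op
\le\sqrt{\dim E}+\sqrt{2\log T}+\delta\omega\big(\sqrt d+\sqrt{n_0}+\sqrt{2n_0\log T}\big).
\]
This is $\lesssim(\sqrt{c_1}+\delta)\sqrt m$. Apply Lemma~\ref{lem:tal} with $u=\sqrt{c_1m}$. If $c_1$ and $\delta$ are small, then $\sup_{\mathcal K}|f|\le1/(4\sqrt K)$ with probability at least $1-2e^{-c_1m}$. By homogeneity, on this event,
\[
|f(Z_S)|\le\frac1{4\sqrt K}\Big(\sum_{t\in S}\|z_t\|+\frac{\|P_E^\perp Z_S\|_*}{\delta\omega}\Big)
\]
for all $Z$ and all $S\subseteq\cT$ with $|S|\le n_0$. With \eqref{eq:mean}, this proves \eqref{eq:L} and \eqref{eq:U}. Inequality \eqref{eq:smin} follows by applying Lemma~\ref{lem:rv} to each $\widetilde X_t^\top$.
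\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}

\begin{proof}
Assume that $\sigma>0$. By Bernstein's inequality, the event $\mathcal B_t=\{\|\varepsilon_t\|\le C'\sigma\sqrt m\}$ has probability at least $1-2e^{-cm}$, for a suitable constant $C'$. Fix a unit vector $u$, and let $\chi=\ip{X_tu}{\varepsilon_t}/(\sigma\sqrt m)$. Bernstein's inequality also gives $\PP(|\chi|>z)\le2\exp\{-c\min(z^2,z\sqrt m)\}$. On $\mathcal B_t$ we have $|\chi|\le C'\|X_tu\|$, and $\PP(\|X_tu\|>z)\le2e^{-cz^2}$ once $z$ exceeds a constant multiple of $\sqrt m$. Together, these bounds show that $\|\chi1_{\mathcal B_t}\|_{\psi_2}\lesssim1$.

The vectors $\Xi_t1_{\mathcal B_t}$ are therefore independent, with sub-Gaussian norm $\lesssim\sigma/\sqrt m$. The matrix of their means has Frobenius norm $\lesssim\sigma\sqrt{T/m}$. A union bound over $1/4$-nets of the unit spheres of $\RR^d$ and $\RR^T$ shows that the centered matrix has operator norm $\lesssim\sigma\sqrt{(d+T)/m}$ with probability at least $1-2e^{-(d+T)}$. Intersecting with all the events $\mathcal B_t$ completes the proof.
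\end{proof}

\subsection{Proof of Lemma~\ref{lem:rsc}}

\begin{proof}
Let $\theta=\|Z^{(2)}\|_*$, and let $Z^{(2)}=LR^\top$ be balanced. Put $\epsilon_t=\sqrt{\theta/k}\,\|R^\top e_t\|$, so that $\sum_t\epsilon_t^2=\theta^2/k$. Define
\[
S=\{t:\|z_t\|>2C_0\|A_tz_t\|+\epsilon_t\}.
\]
The bound on $\|Z_G\|_\rF$ is immediate, and it remains to bound $|S|$. Take any $n\le n_0$ elements of $S$, and let $\widetilde Z$ have the corresponding columns $z_t/\|z_t\|$. Rescale the columns of $Z^{(2)}$ in the same way. Since $\epsilon_t\le\|z_t\|$ on $S$, the rescaled matrix has trace norm at most $\|L\|_\rF\sqrt{nk/\theta}=\sqrt{nk}$, or zero if $\theta=0$. By \eqref{eq:split}, $\|\widetilde Z\|_*\le2\sqrt{nk}$. Inequality \eqref{eq:L} now gives $n\le n/2+2C_0\sqrt{nk}/\omega$, that is, $n\le16C_0^2k/\omega^2$. Since $n_0$ exceeds this number by at least one, $|S|$ obeys the same bound.
\end{proof}

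\subsection{Proof of Lemma~\ref{lem:count}}

\begin{proof}
Suppose that $k$ singular values exceed $1/4$, and let $Z$ be the sum of the outer products of the corresponding left and right singular vectors. Then $\rank(Z)=\|Z\|_*=\|Z\|_\rF^2=k$ and $\sum_t\ip{\zeta_t}{A_tz_t}>k/4$.

Let $S=\{t:\|A_tz_t\|>2C_0\|z_t\|\}$. Applying \eqref{eq:U} to any $1\le n\le n_0$ normalized columns from $S$ gives $2C_0n<C_0n+C_0\sqrt{nk}/\omega$. Hence $|S|<k/\omega^2$. Applying \eqref{eq:U} to $Z_S$ itself then gives $\sum_{t\in S}\|A_tz_t\|\le2C_0k/\omega$. Using the Cauchy--Schwarz inequality outside $S$, we obtain
\[
\sum_t\ip{\zeta_t}{A_tz_t}\le\frac\omega{16C_0}\cdot\frac{2C_0k}\omega+\frac{\sqrt k}{16C_0}\cdot2C_0\sqrt k=\frac k4,
\]
which is a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}

\begin{proof}
We have
\[
2\beta=\|R-Y^\top L\|_\rF^2+\mathrm{tr}\{L^\top(I-YY^\top)L\}\qquad\text{and}\qquad I-YY^\top\succeq\tfrac34P_{E(Y)}^\perp.
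\]
This gives the first two bounds. By symmetry, $\|P_{F(Y)}^\perp R\|_\rF^2\le3\beta$. The third bound follows because the trace norm of a product is at most the product of the Frobenius norms. The last statement is the case $\beta=0$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:coh} and Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:coh}]
The inequalities $\mu_0\le\mu\le r\mu_0$ follow from positivity and the triangle inequality. Let $M$ be the $T\times r$ matrix with rows $\alpha_t^\top$. By Lemma~\ref{lem:rows}, $M^\top M\succeq(T/4)I$ with probability at least $1-2e^{-cT}$. In that case $V=M(M^\top M)^{-1/2}$ up to a rotation. The same lemma and a union bound over at most $T^r$ sets show that $\max_{|S|=r}\|\sum_{t\in S}\alpha_t\alpha_t^\top\|_\op\lesssim r\log T$ with probability at least $1-2T^{-r}$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
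The Kullback--Leibler divergence between the laws of the data under $W$ and $W'$ is $m\|W-W'\|_\rF^2/(2\sigma^2)$. Consider a family $W^0+\delta\sum_{j\le N}s_jM_j$, indexed by $s\in\{-1,1\}^N$, where the matrices $M_j$ are orthonormal and $\delta^2\le\sigma^2/m$. Neighboring members have divergence at most $2$. By Assouad's lemma \citep[Theorem~2.12]{tsybakov2009}, the largest expected squared error over the family is at least a constant times $N\delta^2$.

\textbf{Part (a):}
Take $W^0=0$. First let the $M_j$ be the matrices $e_ie_t^\top$ with $i\le r$ and $t\le T$, and let $\delta^2=\min(\sigma^2/m,B^2/r)$. This gives a bound of order $\min(\sigma^2rT/m,B^2T)$. Next form $r$ disjoint groups of $n=\lfloor T/r\rfloor$ tasks. Let the $M_j$ be the matrices $e_i1_g^\top/\sqrt n$, where $i\le d$ and $1_g$ is the indicator of a group, and let $\delta^2=\min(\sigma^2/m,nB^2/d)$. This gives order $\min(\sigma^2rd/m,B^2T)$.

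Finally, form $r$ groups of $n=\min(\lfloor T/r\rfloor,\lfloor d/(2m)\rfloor)$ tasks. Give the tasks in each group a common vector, drawn independently and uniformly from the sphere of radius $B$, and set the other columns to zero. The covariates of a group span at most $d/2$ dimensions. Reversing the sign of the component orthogonal to this span changes neither the prior nor the data. That component has expected squared norm at least $B^2/2$. The Bayes risk is therefore at least $rnB^2/2$, which has order $\min(B^2rd/m,B^2T)$. The largest of the three bounds has the order stated.

\textbf{Part (b):}
Let $V^0$ be the right singular vector matrix of a rank $r$ matrix with block coherence $\mu$, and denote its columns by $V_l^0$. Put $W^0=\Lambda\sum_{l\le r}e_lV_l^{0\top}$ and $\delta^2=\sigma^2/m$. Use the family with directions $e_ie_t^\top$, for $i\le r$ and $t\le T$, and the family with directions $e_iV_l^{0\top}$, for $i>r$ and $l\le r$. For large $\Lambda$ all their members have rank $r$, and their row spaces tend to $\col(V^0)$ as $\Lambda\to\infty$. So their block coherence is eventually at most $2\mu$. The two bounds have orders $\sigma^2rT/m$ and $\sigma^2r(d-r)/m$.

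Each family above lies in a Frobenius ball whose squared radius has the order of its bound. Projecting $\widetilde W$ onto that ball does not increase the error, and makes the squared error at most a constant multiple of the bound. The bounds in expectation therefore hold with constant probability as well.
\end{proof}

\section{Technical Lemmas}

The following results are quoted from the literature.

\begin{lemma}[{\citealp[Theorem~1.3]{liaw2017}}]\label{lem:incr}
Let $\widetilde X$ have $m$ independent isotropic rows with sub-Gaussian norm $\lesssim1$, and let $g(z)=\|\widetilde Xz\|-\sqrt m\|z\|$. Then $\|g(z)-g(z')\|_{\psi_2}\lesssim\|z-z'\|$ for all $z,z'$.
\end{lemma}

\begin{lemma}[{\textsf{Talagrand's Comparison Inequality}; see \citealp[Section~8.6]{vershynin2018}}]\label{lem:tal}
Let $\mathcal K$ be a bounded subset of a Euclidean space that contains $0$. Let $f$ be a random process on $\mathcal K$ with $f(0)=0$ and $\|f(z)-f(z')\|_{\psi_2}\le a\|z-z'\|$. Then, with probability at least $1-2e^{-u^2}$,
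\[
\sup_{\mathcal K}|f|\lesssim a\Big\{\EE\sup_{z\in\mathcal K}\ip Nz+u\,\mathrm{diam}(\mathcal K)\Big\},
\]
where $N$ is standard Gaussian.
\end{lemma}

\begin{lemma}[{\citealp[Theorem~1.1]{rudelson2009}}]\label{lem:rv}
Let $m\le d/2$. A $d\times m$ matrix with i.i.d.\ entries of mean zero, variance one and sub-Gaussian norm at most $K$ has smallest singular value at least $c\sqrt d$ with probability at least $1-2e^{-cd}$, where $c>0$ depends only on $K$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem~4.6.1]{vershynin2018}}]\label{lem:rows}
Let an $n\times r$ matrix have independent, mean-zero, isotropic rows with sub-Gaussian norm at most $K$. With probability at least $1-2e^{-u^2}$, each of its singular values $s$ satisfies $|s-\sqrt n|\lesssim\sqrt r+u$.
\end{lemma}

\end{document}
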